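\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\mr}{{\mathcal M}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Ad}{\A_{\textup{det}}}
\newcommand{\Ar}{\A_{\textup{random}}}
\newcommand{\bm}{{\mathbf m}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\idn}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ext}{Ext}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

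\begin{document}
\title{Arbitrarily varying quantum channels with an adaptive adversary:
the cost of quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\fri$ be a set of channels between two finite-dimensional quantum systems.
Ahlswede, Bjelakovi\'c, Boche and N\"otzel expressed the randomness-assisted
entanglement transmission capacity of the arbitrarily varying channel $\fri$ as a
regularized coherent information $\A(\fri)$. They showed that deterministic codes
attain it unless the deterministic classical capacity vanishes.

We extend their theorem to a causal, adaptive adversary who carries a quantum
memory from one channel use to the next. For every state of the memory, each use
is required to act as a channel in the closed convex hull of $\fri$. With secret
common randomness the capacity is still $\A(\fri)$, whatever the size of the
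memory. If the memory holds $\mu l+o(l)$ qubits at block length $l$ and
$2\mu<\A(\fri)$, deterministic codes achieve the rate $\A(\fri)-\mu$. Against
sublinear memory they achieve $\A(\fri)$ for every $\fri$, with isometric
encoders. One family of examples shows that neither the loss $\mu$ nor the
threshold $2\mu$ can be improved in a statement valid for all $\fri$. It also
shows that Ahlswede's dichotomy can fail at every positive memory rate.
\end{abstract}

\tableofcontents

\section{Introduction}
A code for a poorly characterized channel is only as trustworthy as the
assumptions made about the noise. The arbitrarily varying quantum channel (AVQC)
makes few of them. A set $\fri=\{\cn_s\}_{s\in\mathbf S}$ is given, and an
adversary who knows the code selects any product
$\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$. Two assumptions remain, however. The
adversary learns nothing during the transmission, and he creates no quantum
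correlations between different uses. An environment that retains a single qubit
between uses can violate both.

Here we drop these two assumptions. The inputs pass one after another through
interactions with a memory owned by the adversary. We only require that each
interaction, for each state of the memory, reduces to a channel in the closed
convex hull of $\fri$. The adversary may thus keep what leaks into the
environment, process it coherently, and use the result to steer later noise. His
computing power is unlimited. The resource we count is the number $m_l$ of qubits
that he stores between uses, and we write $\mu=\lim m_l/l$.

For the ordinary AVQC, Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn}
proved a quantum version of Ahlswede's dichotomy. The capacity with random codes
is a regularized coherent information $\A(\fri)$. Deterministic codes reach it
provided that they can transmit classical messages at a positive rate. We
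strengthen this theorem as follows.

{\bf First}, random codes achieve $\A(\fri)$ against adversaries with memory of
any size.

{\bf Second}, deterministic codes achieve $\A(\fri)-\mu$ whenever
$2\mu<\A(\fri)$. No hypothesis on the classical capacity is needed. For
$m_l=o(l)$ the deterministic capacity equals $\A(\fri)$ for every $\fri$, and the
encoder can be an isometry. The case $m_l=0$ of this statement contains the
equality conjectured in the concluding section of \cite{abbn} and answers the
question on isometric encoders posed there.

{\bf Third}, the second statement is essentially the best one that holds for all
$\fri$. There are AVQCs whose deterministic capacity stays arbitrarily close to
$\A(\fri)-\mu$ until $2\mu$ nearly reaches $\A(\fri)$, and is zero slightly beyond
that point. In particular, for each $\mu>0$ some AVQC has a deterministic capacity
strictly between $0$ and its random capacity.

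The usual derandomization samples polynomially many codes from a random code and
announces the index of the one in use. An adaptive adversary may learn so short a
key from the first few inputs and then attack the rest. We use instead a key
slightly longer than his memory. It is never announced. The message is placed in a
random subspace that depends on the key, and the receiver finds the key by testing
these subspaces. This costs one qubit per key bit and explains the loss $\mu$. To
mislead the receiver, the adversary would have to hit the subspace of another key.
These subspaces lie in a space of dimension about $2^{l\A(\fri)}$, whereas each of
his Kraus operators has only about $2^{2\mu l}$ free parameters. This explains the
threshold.

\subsection{Related Work}
The dichotomy for classical channels is due to Ahlswede \cite{ahlswede}, and its
quantum form \cite{abbn} is our starting point. Boche and N\"otzel showed that
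weak correlation can replace common randomness \cite{bn13}, and that randomness
can be indispensable for message transmission over an AVQC \cite{bn14}.

The closest extension of \cite{abbn} concerns a jammer who feeds an arbitrary
entangled state into a second input of the channel. Its random entanglement
transmission capacity was found by Karumanchi, Mancini, Winter and Yang
\cite{kmwy}, and Boche, Deppe, N\"otzel and Winter \cite{bdnw} proved a dichotomy
for it. Cao, Yao and Berta \cite{cyb} treated assisted message transmission in
this model by a minimax argument. Such a jammer receives no information during
the transmission. For a finite-dimensional jamming input he is a special case of
our adversary.

Space-bounded adversaries were introduced in classical coding theory by Guruswami
and Smith \cite{gs}. Shaltiel and Silbak \cite{ss} gave uniquely decodable codes
of optimal rate against adversaries with space $l^{\delta}$ who flip a fraction
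$p<1/4$ of the bits. Our memory bound is the quantum analogue of this restriction.

Several ideas in the proofs are borrowed. We recycle the key by the method of
Nisan and Zuckerman \cite{nz}, using the quantum-proof extractor of De, Portmann,
Vidick and Renner \cite{dpvr}. A related generator was applied to quantum space
bounds by Girish and Raz \cite{gr}. Leung and Smith \cite{ls} used keyed subcodes
to single out the right member of a quantum list, and Bergamaschi
\cite{bergamaschi} did so without a key. Haar random subspaces were used for
keyless tamper detection by Boddu and Kapshikar \cite{bk}, and by Broadbent,
Kapshikar and Rochette \cite{bkr}, who handle doubly exponentially many channels
with a moment estimate like (\ref{eq:mgf}) below. Our interleaving lemma uses
informationally complete measurements in the manner of the de Finetti theorem of
K\"onig and Renner \cite{kr}.

\subsection{Outline}
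Section \ref{sec:notation} fixes notation, and Section \ref{sec:main} defines the
model and states the results. Section \ref{sec:random} constructs random codes
that withstand unlimited memory. Section \ref{sec:derand} first shortens their key
and then removes it. Section \ref{sec:example} contains the example that proves
optimality.

\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite-dimensional, $\log$ has base two, $h$ is
the binary entropy, and $[N]=\{1,\dots,N\}$. We write $\cs(\hr)$ for the states on
$\hr$ and $\mathcal C(\hr,\kr)$ for the channels from $\hr$ to $\kr$. The symbols
$\pi$ and $\Phi$ denote maximally mixed and maximally entangled states. If $\psi$
purifies $\rho$, the coherent information is
$I_c(\rho,\cn)=S(\cn(\rho))-S((\id\otimes\cn)(\pr\psi))$.

For a completely positive map $\Lambda$ on a $k$-dimensional space, with Kraus
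operators $A_j$, the entanglement fidelity is
$F_e(\rho,\Lambda)=\sum_j|\tr\rho A_j|^2$. It is linear in $\Lambda$ and convex in
$\rho$. If every $A_j$ has rank at most $r$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rank}
F_e(\pi,\Lambda)\le \frac rk\,\tr\Lambda(\pi).
\end{equation}
For a channel $\Lambda$ we also use the worst-case error
\[
e(\Lambda):=\max_{\|x\|=1}\big(1-\langle x,\Lambda(\pr x)x\rangle\big).
\]
The function being maximized is $4$-Lipschitz on the unit sphere. Its mean is
$\frac{k}{k+1}(1-F_e(\pi,\Lambda))$ \cite{hhh}, so that
\begin{equation}\label{eq:e-to-F}
1-F_e(\pi,\Lambda)\le 2e(\Lambda).
\end{equation}
The gentle measurement lemma \cite{on} says that, for a state $\sigma$ and
$0\le D\le\idn$,
\begin{equation}\label{eq:gentle}
\|\sigma-\sqrt D\sigma\sqrt D\|_1\le2\sqrt{1-\tr D\sigma}.
\end{equation}
A $\theta$-net of a set is a subset that comes within distance $\theta$ of each of
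its points. For $\theta\le1$, every subset of the unit ball of a $p$-dimensional
real normed space has a $\theta$-net with at most $(3/\theta)^p$ elements.

\section{Basic definitions and main results}\label{sec:main}
Throughout, $\fri\subset\mathcal C(\hr,\kr)$ is nonempty and possibly infinite,
and $\hat\fri$ is its closed convex hull. Put
\begin{equation}\label{eq:A}
\A(\fri):=\lim_{l\to\infty}\frac1l\max_{\rho\in\cs(\hr^{\otimes l})}
\inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes l}).
\end{equation}
The limit exists by superadditivity and lies in $[0,\log\dim\hr]$.

\subsection{Adversaries with memory}
\begin{definition}\label{def:strategy}
An $l$-step \emph{strategy} for $\fri$ consists of a Hilbert space $\mr$, an
initial state $\tau\in\cs(\mr)$, and channels
$\ct_1,\dots,\ct_l\in\mathcal C(\hr\otimes\mr,\kr\otimes\mr)$ such that
\begin{equation}\label{eq:admissible}
\tr_\mr\ct_t(\,\cdot\otimes\sigma)\in\hat\fri
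\qquad\text{for all }t\in[l],\ \sigma\in\cs(\mr).
\end{equation}
It induces a channel from $\hr^{\otimes l}$ to $\kr^{\otimes l}$: prepare $\tau$,
apply $\ct_t$ to the $t$-th input and the memory for $t=1,\dots,l$, and discard
the memory. For an integer $m\ge0$, let $\fri^{(l)}_m$ be the convex hull of the
channels induced by strategies with $\dim\mr\le2^m$. Let
$\fri^{(l)}_\infty:=\bigcup_m\fri^{(l)}_m$.
\end{definition}
Taking the convex hull gives the adversary free random coins. Condition
(\ref{eq:admissible}) concerns product inputs only, and in an actual run the
memory can be entangled with past outputs and with future inputs. For example, the
adversary may measure his memory to choose $s$, apply a Stinespring isometry of
$\cn_s$, and merge the entire environment into his memory. He cannot look ahead,
and he has no direct access to the common randomness. Note that any run of
consecutive steps of a strategy, started in any memory state, is again a strategy.

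\subsection{Entanglement transmission}
\begin{definition}
A \emph{deterministic $(l,k)$-code} is a pair
$\cP\in\mathcal C(\fr,\hr^{\otimes l})$, $\crr\in\mathcal C(\kr^{\otimes l},\fr)$
with $\dim\fr=k$. A \emph{random $(l,k)$-code} is a Borel probability measure
$\nu$ on such pairs. Over a channel $\cn$ it produces
\[
\Lambda_\cn:=\int\crr\circ\cn\circ\cP\,d\nu(\cP,\crr).
\]
A \emph{keyed code} with key length $w$ is a random code that is uniformly
distributed on a list $(\cP_\lambda,\crr_\lambda)_{\lambda\in\{0,1\}^w}$ in which
every encoder is isometric, $\cP_\lambda=V_\lambda\cdot V_\lambda^*$.
\end{definition}

\begin{definition}
A \emph{memory bound} is a sequence $\bm=(m_l)_{l\in\nn}$ in
$\{0,1,2,\dots,\infty\}$. It has \emph{rate} $\mu$ if $m_l/l\to\mu<\infty$. A
number $R\ge0$ is achievable against $\bm$ if there are $(l,k_l)$-codes with
\[
\liminf_{l\to\infty}\frac1l\log k_l\ge R,\qquad
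\lim_{l\to\infty}\ \inf_{\cn\in\fri^{(l)}_{m_l}}F_e(\pi,\Lambda_\cn)=1.
\]
The suprema of the rates achievable with random and with deterministic codes are
$\Ar(\fri,\bm)$ and $\Ad(\fri,\bm)$.
\end{definition}
For $m_l=0$, linearity and continuity of $F_e$ show that these are the capacities
$\Ar(\fri)$ and $\Ad(\fri)$ of \cite{abbn}. Decoders there may have an output
space larger than $\fr$. This makes no difference, since one can measure whether
the output lies in $\fr$ and replace it by a fixed state if it does not.

Let $C_{\textup{det}}(\fri)$ be the deterministic message transmission capacity of
the ordinary AVQC under the average error criterion.

\begin{theorem}[\cite{abbn}]\label{thm:abbn}
$\Ar(\fri)=\A(\fri)$. If $C_{\textup{det}}(\fri)>0$, then also
$\Ad(\fri)=\A(\fri)$.
\end{theorem}
We use only the first assertion. Our main result is the following.

\begin{theorem}\label{thm:main}
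Let $\fri\subset\mathcal C(\hr,\kr)$ be an AVQC and $\bm$ a memory bound.
\begin{enumerate}
\item $\Ar(\fri,\bm)=\A(\fri)$, even if $m_l=\infty$ for all $l$.
\item If $\bm$ has rate $\mu$ and $2\mu<\A(\fri)$, then
\[
\A(\fri)-\mu\le\Ad(\fri,\bm)\le\A(\fri).
\]
\item If $m_l=o(l)$, then $\Ad(\fri,\bm)=\A(\fri)$, and this remains true when the
encoders are required to be isometric.
\end{enumerate}
\end{theorem}
\begin{proof}
Each set $\fri^{(l)}_m$ contains all products of $l$ members of $\fri$. Hence
$\Ad(\fri,\bm)\le\Ar(\fri,\bm)\le\A(\fri)$ by Theorem \ref{thm:abbn}. If
$\A(\fri)=0$, codes with $k=1$ finish the proof. Otherwise the first claim follows
from Theorem \ref{thm:random}, and the other two are proved in Section
\ref{sec:elimination}.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $\gamma\in(0,1)$ there is an AVQC $\fri$ with $\A(\fri)\ge1/\gamma$ such
that, for every $\mu\ge0$ and every memory bound $\bm$ of rate $\mu$,
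\begin{align*}
\Ad(\fri,\bm)&\le\A(\fri)-\mu+\gamma&&\text{if }\ 2\mu\le(1-\gamma)\A(\fri),\\
\Ad(\fri,\bm)&=0&&\text{if }\ 2\mu\ge\A(\fri)+\gamma.
\end{align*}
\end{theorem}
This is proved in Section \ref{sec:example}. We add three remarks.

1. Given $\mu>0$, choose $\gamma<\mu$ with $(1-\gamma)/\gamma>2\mu$. The two
theorems then yield an AVQC with $0<\Ad(\fri,\bm)<\Ar(\fri,\bm)$. Thus $\mu=0$ is
the only memory rate at which a dichotomy holds for all $\fri$.

2. All our codes satisfy $\sup_\cn e(\Lambda_\cn)\to0$. By (\ref{eq:e-to-F}), both
theorems therefore hold for strong subspace transmission as well.

3. Consider the model of \cite{bdnw}, in which a jammer feeds any state on
$\mathcal J^{\otimes l}$ into $l$ copies of
$\mathcal W\in\mathcal C(\hr\otimes\mathcal J,\kr)$. By Lemma \ref{lem:emit}
below, he is an adversary for
$\fri=\{\mathcal W(\cdot\otimes\sigma):\sigma\in\cs(\mathcal J)\}$ with memory
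rate $\frac12\log\dim\mathcal J$. If $\A(\fri)>\log\dim\mathcal J$, the
deterministic quantum capacity in that model is therefore positive. Since it is
either $0$ or $\A(\fri)$ \cite[Corollaries 3 and 6]{bdnw}, it then equals
$\A(\fri)$.

\section{Achievability I: Random codes}\label{sec:random}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:random}
Let $0<R<\A(\fri)$. There are $c_1,c_2>0$ such that, for all large $l$, there is a
keyed $(l,k)$-code with $k\ge2^{lR}$ and key length at most $c_1l$ that has the
following property. For every $\cn\in\fri^{(l)}_\infty$ there are a channel
$\Lambda'$ and a number $p\in[0,2^{-c_2l}]$ with
\[
\Lambda_\cn=(1-p)\,\id+p\Lambda'.
\]
\end{theorem}
We start from a short code for the ordinary AVQC and interleave many copies of it
at random. Each copy then sees almost a mixture of product channels. An outer code
corrects the few copies that fail.

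\subsection{The inner code}
The use of the polar decomposition in the next proof goes back to \cite{bkn}.

\begin{lemma}\label{lem:inner}
Let $0<R<\A(\fri)$ and $\eps>0$. There are integers $n$ and $q\ge nR$ and a keyed
$(n,2^q)$-code with
$F_e(\pi,\Lambda_{\cn_1\otimes\dots\otimes\cn_n})\ge1-\eps$ for all
$\cn_1,\dots,\cn_n\in\hat\fri$.
\end{lemma}
\begin{proof}
Let $\eta>0$ and $q=\lceil nR\rceil$. For large $n$ we have
$2^q\le\dim\hr^{\otimes n}$, and Theorem \ref{thm:abbn} gives a random code of
dimension at least $2^q$ whose fidelity is at least $1-\eta$ for all these
products. The fidelity depends only on $\int\cP\otimes\crr\,d\nu$, so by
Carath\'eodory's theorem we may take $\nu$ finitely supported. Restrict the code
to the span of $2^q$ randomly chosen basis vectors, and make this choice part of
the common randomness. The maximally mixed states on these spans average to $\pi$,
so by convexity the fidelity does not decrease. We may thus assume $k=2^q$.

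Let an encoder $\cP$ have Kraus operators $E_i=V_i|E_i|$ with isometries $V_i$.
Put $p_i=\tr|E_i|^2/k$ and $a_i=\tr|E_i|/k$. Then $\sum_ip_i=1$ and
$a_i\le\sqrt{p_i}$. Let $\mathcal D\in\mathcal C(\hr^{\otimes n},\fr)$ have Kraus
operators $D_j$, and set
\[
F=F_e(\pi,\mathcal D\circ\cP),\qquad
F'=\sum_ip_iF_e(\pi,\mathcal D(V_i\cdot V_i^*)).
\]
Cauchy--Schwarz gives
$|\tr D_jE_i|^2\le\tr|E_i|\cdot\tr(V_i^*D_j^*D_jV_i|E_i|)$, and hence
$F\le\sum_ia_i^2$. It follows that
\[
\frac1k\sum_i\|E_i-\sqrt{p_i}V_i\|_2^2=2-2\sum_i\sqrt{p_i}\,a_i\le2(1-F).
\]
The seminorm $(X_i)_i\mapsto k^{-1}(\sum_{i,j}|\tr D_jX_i|^2)^{1/2}$ is bounded by
$(k^{-1}\sum_i\|X_i\|_2^2)^{1/2}$. Therefore
$\sqrt{F'}\ge\sqrt F-\sqrt{2(1-F)}$, which implies $F'\ge1-4\sqrt{1-F}$.

The $p_i$ and $V_i$ do not depend on $\mathcal D$. Adding $i$ to the common
randomness thus gives a code with isometric encoders and, by concavity of the
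square root, fidelity at least $1-4\sqrt\eta$. Choose $4\sqrt\eta<\eps$.
Approximating the finitely many probabilities by dyadic rationals, and repeating
entries of the list accordingly, produces a keyed code.
\end{proof}

\subsection{Random interleaving}
Let $\omega$ be a state on $\mathcal E\otimes\hr^{\otimes n}$, where $\mathcal E$
is not transmitted. We call the $n$ factors $\hr$ its letters. To
\emph{interleave} $L$ copies of $\omega$ means to send them in $n$ rounds of $L$
uses each. In round $r$ the $r$-th letters of all copies are sent in a uniformly
random order, which the receiver undoes. The orders in different rounds are
independent. Define the compact convex sets
\[
G_r:=\conv\big\{(\id_{\mathcal E}\otimes\cn_1\otimes\dots\otimes\cn_r\otimes\id)
(\omega):\cn_1,\dots,\cn_r\in\hat\fri\big\},\qquad 0\le r\le n,
\]
and let $\Delta_r(a):=\min_{g\in G_r}\|a-g\|_1$. The function $\Delta_r$ is convex
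and $1$-Lipschitz.

\begin{lemma}[Interleaving]\label{lem:interleave}
There is a constant $c$, depending only on $n$ and the dimensions of $\mathcal E$,
$\hr$ and $\kr$, with the following property. Under every $nL$-step strategy, the
final state $\omega'$ of any one copy, averaged over the orders, satisfies
\[
\Delta_n(\omega')\le(3n+1)c/\sqrt L .
\]
\end{lemma}
\begin{proof}
After round $r$, a copy lives on
$\mathcal X_r=\mathcal E\otimes\kr^{\otimes r}\otimes\hr^{\otimes(n-r)}$. On each
$\mathcal X_r$ fix a finite informationally complete POVM $(E_z)$ and self-adjoint
operators $W_z$ such that
\begin{equation}\label{eq:frame}
a=\sum_z\tr(E_za)\,W_z\qquad\text{for all operators }a.
\end{equation}
We suppress the dependence on $r$. Choose $c$ with
$\sqrt{\dim\mathcal X_r}\,\|W_z\|_2\le c$ for all $r$ and $z$, and recall that
$\|a\|_1\le\sqrt{\dim\mathcal X_r}\,\|a\|_2$.

Let $\Omega_r$ be the state on $\mathcal X_r^{\otimes L}\otimes\mr$ after round
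$r$, averaged over the orders. Let $\Omega_r'$ be the state obtained from
$\Omega_{r-1}$ by running round $r$ in the order $1,\dots,L$. By induction, each
$\Omega_r$ is invariant under permutations of the copies, and for $r\ge1$ it is
the symmetrization of $\Omega_r'$. Measure all copies in $\Omega_r$, with outcomes
$z_1,\dots,z_L$, and put
\[
\eta_r:=\EE\,\Delta_r\Big(\frac1L\sum_{j=1}^LW_{z_j}\Big).
\]
By (\ref{eq:frame}) and Jensen's inequality, $\Delta_n(\omega')\le\eta_n$. For
$r=0$ the $W_{z_j}$ are independent with mean $\omega$, so $\eta_0\le c/\sqrt L$.
It remains to prove
\begin{equation}\label{eq:recursion}
\eta_r\le\eta_{r-1}+3c/\sqrt L .
\end{equation}

Let $z_1,\dots,z_L$ now be the outcomes in $\Omega_{r-1}$, and let $\bar W_t$ be
the mean of $W_{z_t},\dots,W_{z_L}$. Given the multiset of all outcomes,
$(z_t,\dots,z_L)$ is a sample without replacement. The variance of its mean is at
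most the variance for sampling with replacement. Hence
$\EE\|\bar W_t-\bar W_1\|_1\le c/\sqrt{L-t+1}$, and
\begin{equation}\label{eq:subsample}
\EE\,\Delta_{r-1}(\bar W_t)\le\eta_{r-1}+\frac c{\sqrt{L-t+1}}.
\end{equation}

The statistic defining $\eta_r$ is symmetric, so we may evaluate it in
$\Omega_r'$. Call the outcomes there $y_1,\dots,y_L$. Each copy may be measured as
soon as its letter has been sent. Condition on $y_{<t}=(y_1,\dots,y_{t-1})$, and
consider the joint state of the copies $t,\dots,L$ and the memory just before the
$t$-th step of the round. It is still invariant under permutations of these
copies. If they were measured at this moment, the outcome $z=(z_t,\dots,z_L)$
would occur with some probability $p(z|y_{<t})$ and would leave the memory in some
state $\sigma_{z,y_{<t}}$. By (\ref{eq:frame}), the joint state of copy $j\ge t$
and the memory equals $\sum_zp(z|y_{<t})\,W_{z_j}\otimes\sigma_{z,y_{<t}}$. It
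does not depend on $j$. Averaging over $j$, we find that copy $t$ and the memory
are in the state
\[
\sum_zp(z|y_{<t})\,\bar W_t\otimes\sigma_{z,y_{<t}} .
\]
By (\ref{eq:admissible}) and linearity, the conditional state of copy $t$ after
the step is therefore
\[
\rho_t=\sum_zp(z|y_{<t})\,\cn_{z,y_{<t}}(\bar W_t),
\]
where each $\cn_{z,y_{<t}}\in\hat\fri$ acts on the $r$-th letter. Such a channel
maps $G_{r-1}$ into $G_r$ and contracts the trace norm. Thus
$\Delta_r(\rho_t)\le\sum_zp(z|y_{<t})\Delta_{r-1}(\bar W_t)$. The first $t-1$
steps do not touch the copies $t,\dots,L$, so after averaging over $y_{<t}$ the
outcome $z$ has the same law as in $\Omega_{r-1}$. Now (\ref{eq:subsample}) gives
\[
\EE\,\Delta_r\Big(\frac1L\sum_t\rho_t\Big)
\le\eta_{r-1}+\frac1L\sum_{t=1}^L\frac c{\sqrt{L-t+1}}
\le\eta_{r-1}+\frac{2c}{\sqrt L}.
\]
Finally, $\rho_t=\EE(W_{y_t}|y_{<t})$ by (\ref{eq:frame}). The operators
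$W_{y_t}-\rho_t$ are martingale differences, and so
$\EE\|\frac1L\sum_t(W_{y_t}-\rho_t)\|_1\le c/\sqrt L$. This proves
(\ref{eq:recursion}).
\end{proof}

\subsection{The outer code}
\begin{proof}[Proof of Theorem \ref{thm:random}]
The asserted property is preserved under mixtures of $\cn$, so it suffices to
consider single strategies. Choose $R_1\in(R,\A(\fri))$ and $\eps\in(0,1/8)$ with
\[
R_1\big(1-2h(4\eps)-16\eps\big)>R.
\]
Take the code of Lemma \ref{lem:inner} for $R_1$ and $\eps$. We call its message
space $\fr=(\cc^2)^{\otimes q}$ a register. Apply Lemma \ref{lem:interleave} to
\[
\omega=\EE_\lambda\,\pr\lambda\otimes(\id\otimes\cP_\lambda)(\Phi).
\]
The test $\sum_\lambda\pr\lambda\otimes(\id\otimes\crr_\lambda^*)(\Phi)$ accepts
every state in $G_n$ with probability at least $1-\eps$. Fix $L$ so large that the
bound of the lemma is at most $\eps$. After a dyadic approximation of the law of
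the orders we obtain a keyed code of length $nL$ for $L$ registers, which we call
a \emph{block}. If halves of $\Phi^{\otimes L}$ are sent in a block, then under
every strategy each pair passes the test $\Phi$ with probability at least
$1-3\eps$.

Send $b=\lfloor l/(nL)\rfloor$ blocks in succession, with independent keys. The
remaining uses carry a fixed pure state and are ignored. There are $N=bL$
registers. Apply a uniformly random Pauli operator to them before encoding and
undo it after decoding. This takes $2qN$ further key bits, so the total key length
is $O(l)$. Averaged over all keys, the registers undergo a Pauli channel. Its
error distribution is the distribution of the Bell measurement outcomes obtained
when halves of $\Phi^{\otimes N}$ are sent without the random Pauli operator
\cite{bdsw}.

In that experiment, let $\xi_i\in[0,1]$ be the fraction of registers in block $i$
whose outcome is not $\Phi$. The input and the key of block $i$ are independent of
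everything before it. Conditioning on the earlier outcomes therefore changes only
the memory state at the start of the block, and
$\EE(\xi_i|\xi_1,\dots,\xi_{i-1})\le3\eps$. By Azuma's inequality, the Pauli error
affects at most $4\eps N$ registers, except with probability $e^{-\eps^2b/2}$.

Up to phases there are $P\le2^{N(h(4\eps)+8\eps q)}$ such errors. A fixed
nontrivial Pauli operator commutes with a uniformly random stabilizer group with
$j$ independent generators with probability at most $2^{-j}$. For
$j=\lceil2\log P\rceil$, a union bound over pairs gives a stabilizer code in which
all $P$ errors have different syndromes (this is the Gilbert--Varshamov argument
of \cite{crss}). The code corrects each of these errors exactly. Since
$qN\ge R_1(l-nL)$, it encodes at least
\[
qN\big(1-2h(4\eps)-16\eps\big)-1\ge lR
\]
qubits for large $l$. Its encoder is an isometry, so using it as an outer code
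gives the required keyed code.
\end{proof}

\section{Achievability II: Derandomization}\label{sec:derand}
In this section $\bm$ is a memory bound of rate $\mu$.

\subsection{Random code reduction}
We need the following consequence of \cite[Corollary 5.4]{dpvr}. It follows from
that result because a uniform $a$-bit string has min-entropy at least $a-m$
conditioned on any system of $m$ qubits.

\begin{theorem}[\cite{dpvr}]\label{thm:ext}
There is a constant $c_0$ with the following property. Whenever $a\ge2$ and
$a\ge m+w+c_0\log a$, there is a function
$\Ext:\{0,1\}^a\times\{0,1\}^v\to\{0,1\}^w$ with $v\le c_0\log^3a$ such that
\[
\tfrac12\big\|\rho_{\Ext(X,Y)\mr}-\pi\otimes\rho_\mr\big\|_1\le1/a
\]
for every classical-quantum state $\rho_{X\mr}$ with $X$ uniform and
$\dim\mr\le2^m$, and for $Y$ uniform and independent of $X\mr$.
\end{theorem}

\begin{lemma}[Random code reduction]\label{lem:reduction}
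Let $0<R<\A(\fri)$. For all large $l$ there are keyed $(l,d_l)$-codes with
$d_l\ge2^{lR}$ and key length $\mu l+o(l)$ such that
\[
\eps_l:=\sup\{e(\Lambda_\cn):\cn\in\fri^{(l)}_{m_l}\}\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Form $g=\lfloor l^{1/4}\rfloor$ consecutive segments of length
$n=\lfloor l/g\rfloor$, and ignore the uses left over. In each segment use the
code of Theorem \ref{thm:random} for a rate in $(R,\A(\fri))$. Denote its message
space by $\fr$, so that $\dim\fr^{\otimes g}\ge2^{lR}$ for large $l$. By adding
idle bits we may assume that its key length is $w=\lceil c_1n\rceil$.

Put $a=m_l+2w$. Theorem \ref{thm:ext} applies for large $l$. The key of the new
code is a uniform string $Z=(X,Y_1,\dots,Y_g)$, and segment $j$ uses the key
$\Ext(X,Y_j)$. The length of $Z$ is $a+gv=m_l+O(l^{3/4})$.

Fix a strategy with $\dim\mr\le2^{m_l}$ and a pure state $\psi$ on
$\fr^{\otimes g}$. Regard $Z$ as a classical register. Let $\Gamma_j$ be the
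channel on $\fr^{\otimes g}$, $Z$ and $\mr$ that encodes the $j$-th factor, runs
the $n$ steps of segment $j$, and decodes. Define states on $Z\mr$ by
\[
\zeta_0=\pi\otimes\tau,\qquad
\zeta_j=\tr_{\fr^{\otimes g}}\Gamma_j(\psi\otimes\zeta_{j-1}).
\]
In $\zeta_{j-1}$ the string $Z$ is uniform. Moreover $Y_j$ is independent of
$X\mr$, since it has not yet been read. So the joint state of $\Ext(X,Y_j)$ and
the memory is within $1/a$ of a state in which the key is uniform and independent
of the memory. For the latter state, Theorem \ref{thm:random} says that the $j$-th
factor undergoes $(1-p)\id+p\Lambda'$ with $p\le2^{-c_2n}$. Consequently
\[
\tr\big[(\psi\otimes\idn)\,\Gamma_j(\psi\otimes\zeta_{j-1})\big]\ge1-\delta,
\qquad\delta:=2^{-c_2n}+1/a=O(l^{-3/4}).
\]
Compressing $\Gamma_j(\psi\otimes\zeta_{j-1})$ by the projection
$\psi\otimes\idn$ gives an operator $\psi\otimes\zeta'$ with $\zeta'\le\zeta_j$
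and $\tr\zeta'\ge1-\delta$. By (\ref{eq:gentle}),
\[
\|\Gamma_j(\psi\otimes\zeta_{j-1})-\psi\otimes\zeta_j\|_1
\le2\sqrt\delta+\delta\le3\sqrt\delta .
\]
Channels contract the trace norm, so these errors add up to
\[
\|\Gamma_g\circ\dots\circ\Gamma_1(\psi\otimes\zeta_0)-\psi\otimes\zeta_g\|_1
\le3g\sqrt\delta=O(l^{-1/8}).
\]
The bound is uniform in $\psi$ and in the strategy, and $e$ is convex.
\end{proof}

\subsection{Two covering lemmas}
A step of a strategy has about $2^{4m}$ parameters. This count is too large to
give the threshold $2\mu$. We show that the extreme strategies are described by
about $2^{3m}$ parameters, and individual Kraus operators by about $2^{2m}$. In
both lemmas, $C$ depends only on $\dim\hr$ and $\dim\kr$, and $\theta\in(0,1)$.

\begin{lemma}\label{lem:net1}
The set $\fri^{(l)}_m$ is the convex hull of a subset that has, in the diamond
norm, a $\theta$-net $\mathfrak N$ with
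$\log|\mathfrak N|\le C\,l\,2^{3m}\log(2l/\theta)$.
\end{lemma}
\begin{proof}
Let $M=\dim\mr$ and $D=\dim\hr\dim\kr$. For a step $\ct_t$, consider the compact
convex set of completely positive maps $\ct$ with
$\tr_\mr\circ\ct=\tr_\mr\circ\ct_t$. All of them are channels that satisfy
(\ref{eq:admissible}). Their Choi operators are the positive solutions of $(DM)^2$
real linear equations. Suppose that a solution has rank greater than $DM$. Then
the homogeneous equations have a nonzero self-adjoint solution supported on its
range. Small multiples of it can be added and subtracted, so the given solution is
not extreme (compare \cite{choi}).

Every step is therefore a mixture of admissible steps with at most $DM$ Kraus
operators. The induced channel is affine in each step and in $\tau$. Hence
$\fri^{(l)}_m$ is the convex hull of the channels induced by strategies with such
steps and with pure $\tau$. Such a strategy is given by a unit vector and $l$
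Stinespring isometries, that is, by a point of a real space of dimension
$2M+2lD^2M^3$. Equip this space with the maximum of the $l+1$ operator norms.
Strategies at distance $\theta/(2l+2)$ induce channels at diamond distance at most
$\theta$. Take a net of that radius for each $M\le2^m$.
\end{proof}

Let $\mathcal L_m$ be the set of operators $\hr^{\otimes l}\to\kr^{\otimes l}$ of
the form
\[
A=(\idn\otimes\langle\chi|)\,A_l\cdots A_1\,(\idn\otimes|\varphi\rangle).
\]
Here $\varphi,\chi\in\cc^{2^m}$, and
$A_t:\hr\otimes\cc^{2^m}\to\kr\otimes\cc^{2^m}$ is any linear map acting on the
$t$-th factor and the memory. Every $\cn\in\fri^{(l)}_m$ has a Kraus
representation with operators in $\mathcal L_m$. To see this, diagonalize $\tau$,
expand each step in Kraus operators, and take the last trace in a basis. For a
linear map $V:\cc^k\to\hr^{\otimes l}$ define
\[
\Sigma_m(V):=\Big\{\frac{\pr y}{\|y\|^2}:\ y=AVx\ne0,\ A\in\mathcal L_m,\
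x\in\cc^k\Big\}.
\]
The norm of $y$ can be arbitrarily small, so a net of the parameters does not
directly give a net of $\Sigma_m(V)$. We count sign patterns instead. By
\cite[Theorem 6.2.1]{matousek}, a list of $s$ real polynomials of degree at most
$u$ in $p\ge2$ variables takes at most $(50us)^p$ different sign patterns in
$\{-,0,+\}^s$. (The bound there is $(50us/p)^p$ for $s\ge p$. For $s<p$ the
trivial bound $3^s$ suffices.)

\begin{lemma}\label{lem:net2}
The set $\Sigma_m(V)$ has, in the trace norm, a $\theta$-net $\mathfrak S$ with
\[
\log|\mathfrak S|\le C\,(l\,2^{2m}+k)\big(l+\log(1/\theta)\big).
\]
\end{lemma}
\begin{proof}
Let $D=\dim\kr^{\otimes l}$ and $J=\lceil2D^2/\theta\rceil$. The coordinates of
$y=AVx$ are polynomials of degree at most $l+3$ in the real and imaginary parts of
the entries of $A_1,\dots,A_l,\varphi,\chi,x$. These are $p=O(l\,2^{2m}+k)$
variables. Consider the $2D^2(2J+1)$ real polynomials
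\[
\operatorname{Re}(y_\alpha\bar y_\beta)-\frac jJ\|y\|^2,\qquad
\operatorname{Im}(y_\alpha\bar y_\beta)-\frac jJ\|y\|^2
\qquad(\alpha,\beta\in[D],\ j=-J,\dots,J),
\]
which have degree at most $2l+6$. Suppose that two parameter values with $y\ne0$
have the same sign pattern. Then the matrix entries of the two normalized states
differ by at most $2/J$ each, and their distance in the trace norm is at most
$2D^2/J\le\theta$. Choosing one state for each pattern gives a net with at most
$[100(2l+6)D^2(2J+1)]^p$ elements.
\end{proof}

\subsection{Elimination of the key}\label{sec:elimination}
Two probabilistic estimates are needed. First, let $\phi_1,\dots,\phi_K$ be
independent uniform unit vectors in $\cc^d$, and let $f_1,\dots,f_K$ be real
$4$-Lipschitz functions on the sphere. Concentration on the sphere and Hoeffding's
inequality for sub-Gaussian sums \cite[Theorems 5.1.4 and 2.6.2]{vershynin} give,
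with an absolute constant $c_3>0$,
\begin{equation}\label{eq:levy}
\mathbb P\Big(\frac1K\sum_{i=1}^K\big(f_i(\phi_i)-\EE f_i(\phi_i)\big)>\delta\Big)
\le2e^{-c_3Kd\delta^2}.
\end{equation}
Second, let $\Pi$ be a Haar random projection of rank $k$ on $\cc^d$. For every
state $\rho$,
\begin{equation}\label{eq:mgf}
\EE\exp\Big(\frac d2\tr\Pi\rho\Big)\le2^k .
\end{equation}
By convexity it is enough to check this for pure $\rho$. Then $\tr\Pi\rho$ has a
beta distribution with $j$-th moment $(k)_j/(d)_j\le(k)_j/d^j$, where
$(k)_j=k(k+1)\cdots(k+j-1)$. The claim follows from $\sum_j(k)_j2^{-j}/j!=2^k$.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Let $0<R'<\A(\fri)-\mu$. Choose $R<\A(\fri)$ with
\begin{equation}\label{eq:rates}
R>2\mu,\qquad R>R'+\mu .
\end{equation}
Take the code $(V_i\cdot V_i^*,\crr_i)_{i\in[K]}$ of Lemma \ref{lem:reduction}. It
has dimension $d\ge2^{lR}$, error $\eps=\eps_l$, and $K=2^{\mu l+o(l)}$ keys.
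Write $m=m_l$, and put $k=\lfloor2^{lR'}\rfloor$ and $\delta=1/l$. Let
$U_1,\dots,U_K:\cc^k\to\cc^d$ be independent Haar random isometries. For
$\cn\in\fri^{(l)}_m$ and a unit vector $x\in\cc^k$ define
\[
\sigma_i:=\cn(\pr{V_iU_ix}),\qquad T_i:=\crr_i^*(U_iU_i^*).
\]
Thus $\sigma_i$ is the output under key $i$, and $T_i$ is the test for that key.
We claim that, for large $l$, the isometries can be chosen so that for all $\cn$
and $x$
\begin{align}
\frac1K\sum_i\langle U_ix,\crr_i(\sigma_i)U_ix\rangle&\ge1-\eps-6\delta,
\label{eq:right}\\
\sum_{j\ne i}\tr T_j\sigma_i&\le2\delta\qquad\text{for every }i.\label{eq:wrong}
\end{align}

\emph{The correct key.} Fix $\cn$ and $x$. The vectors $U_ix$ are independent and
uniform, so the left side of (\ref{eq:right}) has mean at least
$1-e(\Lambda_\cn)\ge1-\eps$. By (\ref{eq:levy}) it is smaller than
$1-\eps-\delta$ with probability at most $2e^{-c_3Kd\delta^2}$. Let $\cn$ range
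over the $\delta$-net $\mathfrak N$ of Lemma \ref{lem:net1}, and let $x$ range
over a $\delta$-net of the sphere. The probability of any failure is at most
\[
2\,|\mathfrak N|\,(3/\delta)^{2k}\,e^{-c_3Kd\delta^2}.
\]
Here $\log|\mathfrak N|\le2^{3\mu l+o(l)}$ and $k\le2^{lR'}$, whereas
$Kd\delta^2\ge2^{(R+\mu)l-o(l)}$. By (\ref{eq:rates}) the probability tends to
zero. Passing from the two nets to the sets they approximate costs
$\delta+4\delta$. Since the left side of (\ref{eq:right}) is affine in $\cn$, the
inequality then holds on all of $\fri^{(l)}_m$.

\emph{The wrong keys.} Fix $i$ and condition on $U_i$. Let $\mathfrak S$ be a
$(\delta/K)$-net of $\Sigma_m(V_iU_i)$ as in Lemma \ref{lem:net2}. It does not
depend on the $U_j$ with $j\ne i$. We have
$\tr T_j\sigma=\tr U_jU_j^*\crr_j(\sigma)$. For each $\sigma\in\mathfrak S$,
independence, (\ref{eq:mgf}) and Markov's inequality therefore give
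\[
\mathbb P\Big(\sum_{j\ne i}\tr T_j\sigma>\delta\ \Big|\ U_i\Big)
\le2^{kK}e^{-d\delta/2}.
\]
Uniformly in $i$ and $U_i$,
\[
\log|\mathfrak S|\le2^{\max\{2\mu,R'\}l+o(l)},\qquad
kK\le2^{(R'+\mu)l+o(l)},\qquad d\delta\ge2^{Rl-o(l)}.
\]
By (\ref{eq:rates}), the union bound over $\mathfrak S$ and over $i$ tends to
zero. Outside the exceptional event, $\|\sum_{j\ne i}T_j\|\le K$ implies that
$\sum_{j\ne i}\tr T_j\sigma\le2\delta$ for all $\sigma\in\Sigma_m(V_iU_i)$. Every
$\sigma_i$ is a convex combination of such states, because $\cn$ has Kraus
operators in $\mathcal L_m$. This gives (\ref{eq:wrong}) and proves the claim.

\emph{The code.} Fix isometries that satisfy (\ref{eq:right}) and
(\ref{eq:wrong}). Let $T=\sum_jT_j$ and $D_j=T^{-1/2}T_jT^{-1/2}$, with the
inverse taken on the support. Define
\begin{align}
\cP(a)&:=\frac1K\sum_iV_iU_i\,a\,U_i^*V_i^*,\label{eq:encoder}\\
\crr'(b)&:=\sum_jU_j^*\,\crr_j\big(\sqrt{D_j}\,b\,\sqrt{D_j}\big)\,U_j .\notag
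\end{align}
The map $\crr'$ does not increase the trace. Complete it to a channel $\crr$ by
adding a completely positive map. The pair $(\cP,\crr)$ is a deterministic code,
since the index $i$ is chosen by the sender alone.

The Hayashi--Nagaoka inequality \cite{hn} states that
$\idn-D_i\le2(\idn-T_i)+4\sum_{j\ne i}T_j$. Also
$\tr T_i\sigma_i\ge\langle U_ix,\crr_i(\sigma_i)U_ix\rangle$. Hence
(\ref{eq:right}) and (\ref{eq:wrong}) yield
\[
\frac1K\sum_i\tr(\idn-D_i)\sigma_i\le2\eps+20\delta .
\]
Keeping only the terms with $j=i$, and using (\ref{eq:gentle}) and concavity of
the square root, we obtain
\begin{align*}
\langle x,\crr\circ\cn\circ\cP(\pr x)x\rangle
&\ge\frac1K\sum_i\big\langle U_ix,
\crr_i\big(\sqrt{D_i}\,\sigma_i\sqrt{D_i}\big)U_ix\big\rangle\\
&\ge1-\eps-6\delta-2\sqrt{2\eps+20\delta}.
\end{align*}
This tends to $1$ uniformly in $\cn$ and $x$. By (\ref{eq:e-to-F}), the rate $R'$
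is achievable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
We may assume $\A(\fri)>0$, so that $\dim\hr\ge2$. The equality is part 2 with
$\mu=0$. To make the encoder isometric, we send its purifying system through the
channel after the message.

The sequence $m'_n:=\max\{m_j:n\le j\le2n\}$ is $o(n)$. Let $0<R'<\A(\fri)$ and
$0<\alpha<1/2$, and put $n=\lceil(1-\alpha)l\rceil$. Then $m_l\le m'_n$. Take the
code of length $n$ just constructed for the rate $R'$ and the bound $(m'_n)$. It
has $K=2^{o(l)}$ keys, so for large $l$ there are orthonormal vectors
$e_1,\dots,e_K\in\hr^{\otimes(l-n)}$. Encode with the isometry
\[
x\longmapsto\frac1{\sqrt K}\sum_iV_iU_ix\otimes e_i ,
\]
and let the receiver discard the last $l-n$ outputs. By causality, the first $n$
outputs result from a channel in $\fri^{(n)}_{m'_n}$ acting on the marginal of the
first $n$ inputs. That marginal is given by (\ref{eq:encoder}), so the error bound
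is unchanged. The rate is $(1-\alpha)R'$, which can be made arbitrarily close to
$\A(\fri)$.
\end{proof}

\section{An example: optimality of the bounds}\label{sec:example}
\subsection{The address AVQC}
Let $r$ be a large power of two, and put
\[
d=2^r,\qquad N=d/r^2,\qquad B=N/r^2.
\]
The input $\hr=\cc^N\otimes\cc^d$ consists of an address and a payload. The output
$\kr=(\cc^d)^{\otimes N}$ consists of $N$ slots. Every channel in $\fri$ first
measures the address and obtains $x\in[N]$, which is not given to the receiver.
Slots that receive nothing are maximally mixed. There are two kinds of channels.
\begin{itemize}
\item $\mathcal B_J$, for $J\subset[N]$ with $|J|\le B$. It puts the payload into
slot $x$ if $x\notin J$, and discards it otherwise.
\item $\mathcal I_{y,\sigma}$, for $y\in[N]$ and $\sigma\in\cs(\cc^d)$. It puts
the payload into slot $x$ and $\sigma$ into slot $y$ if $x\ne y$, and discards
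both otherwise.
\end{itemize}

\begin{lemma}\label{lem:exA}
$r-h(r^{-2})-2/r\le\A(\fri)\le r$.
\end{lemma}
\begin{proof}
The channel $\mathcal B_\emptyset$ has Kraus operators of rank $d$. By
(\ref{eq:rank}), every code has fidelity at most $d^l/k$ over
$\mathcal B_\emptyset^{\otimes l}$. With Theorem \ref{thm:abbn} this gives the
upper bound.

For the lower bound, let sender and receiver share a fresh uniform address for
each use, and let the receiver keep only that slot. Every channel in $\fri$ then
becomes a depolarizing channel $\mathcal D_p=(1-p)\id+p\,\pi\tr$ with
$p\le B/N=r^{-2}$. These channels form a convex set, and
$I_c(\pi,\mathcal D_p)\ge r-h(p)-2pr$. Random codes for this set yield random
codes for $\fri$, so Theorem \ref{thm:abbn} gives the claim.
\end{proof}

\subsection{Predicting the addresses}
The sender faces a dilemma. If she uses few address sequences, the adversary can
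recognize the current one and block it. If she uses many, the receiver has to pay
for finding it.

\begin{lemma}\label{lem:predict}
Suppose that a deterministic $(l,k)$-code satisfies
$F_e(\pi,\Lambda_\cn)\ge1-\eps$ for all $\cn\in\fri^{(l)}_m$. Then
\[
1-2\eps\le\frac{d^{\,m/\log B}}k+\sqrt{\frac{(d+N)^l}{2^mk}} .
\]
\end{lemma}
\begin{proof}
Encode half of $\Phi$ and measure the addresses. Let $p(x)$ be the probability of
$x\in[N]^l$, and let $\omega_x$ be the conditional state of the reference and the
payloads. The set $G=\{x:p(x)>2^{-m}\}$ has fewer than $2^m$ elements.

The first attack is a list version of the halving algorithm \cite{littlestone}.
The adversary stores the addresses seen so far as long as they form a prefix of an
element of $G$, and he stores a blank otherwise. At any time this takes at most
$|G|+1\le2^m$ basis states. In step $t$ he measures his memory, acts as
$\mathcal B_J$, and updates the memory with $x_t$. The set $J$ consists of the $B$
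symbols that continue the stored prefix in the largest number of elements of $G$.
It is empty if no prefix is stored. For every memory state the step reduces to a
mixture of channels $\mathcal B_J$, so (\ref{eq:admissible}) holds.

Let $x\in G$. Whenever $x_t\notin J$, the number of elements of $G$ consistent
with the prefix falls by a factor of at least $B$, and it never falls below $1$.
Hence at most $m/\log B$ payloads are delivered. The part of the channel that
belongs to $x$ thus has Kraus operators of rank at most $d^{\,m/\log B}$. By
(\ref{eq:rank}), the fidelity is at most $d^{\,m/\log B}/k+1-p(G)$. Therefore
\begin{equation}\label{eq:pG}
p(G)\le\eps+d^{\,m/\log B}/k .
\end{equation}

The second attack is simply $\mathcal B_\emptyset^{\otimes l}$. The output is
$\sum_xp(x)\hat\omega_x$, where $\hat\omega_x$ equals $\omega_x$ on the reference
and the addressed slots, and is maximally mixed on all other slots. Suppose that
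$x$ and $x'$ agree in $a(x,x')$ positions. Every slot that is not addressed by
both contributes a factor $1/d$ to $\tr\hat\omega_x\hat\omega_{x'}$. What remains
is the trace of a product of two states. Thus
$\tr\hat\omega_x\hat\omega_{x'}\le d^{\,a(x,x')-Nl}$. Since
$\sum_{x'}d^{\,a(x,x')}=(d+N-1)^l$, the operator
$\Omega=\sum_{x\notin G}p(x)\hat\omega_x$ satisfies
\[
\tr\Omega^2\le2^{-m}(d+N)^l\,d^{-Nl}.
\]
The fidelity is the expectation of $T=(\id\otimes\crr^*)(\Phi)$. We have
$0\le T\le\idn$, and so $\tr T^2\le\tr T=d^{Nl}/k$. Cauchy--Schwarz now gives
\[
1-\eps\le p(G)+\tr\Omega T\le p(G)+\sqrt{\frac{(d+N)^l}{2^mk}} .
\]
Together with (\ref{eq:pG}) this is the assertion.
\end{proof}

\subsection{Imitating the sender}
The next fact is the sequential preparation of matrix product states
\cite{schoen}.

\begin{lemma}\label{lem:emit}
Every pure state on $\mathcal J^{\otimes l}$ can be emitted factor by factor, by
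isometries $\mr\to\mathcal J\otimes\mr$ acting on a memory of dimension
$(\dim\mathcal J)^{\lfloor l/2\rfloor}$.
\end{lemma}
\begin{proof}
Let $S_t\subset\mathcal J^{\otimes(l-t)}$ be the support of the marginal on the
last $l-t$ factors. Then $S_{t-1}\subset\mathcal J\otimes S_t$, and
$\dim S_t\le\dim\mr$ by the Schmidt decomposition. Identify each $S_t$ with a
subspace of $\mr$, extend the inclusions to isometries, and start in the
one-dimensional space $S_0$.
\end{proof}

\begin{lemma}\label{lem:imitate}
If $m\ge rl/2$, then for every deterministic $(l,k)$-code with $k\ge2$ there is
$\cn\in\fri^{(l)}_m$ with $F_e(\pi,\Lambda_\cn)\le3/4$.
\end{lemma}
\begin{proof}
Let $\mathcal W\in\mathcal C(\hr\otimes\hr,\kr)$ measure the addresses of both
inputs. It delivers both payloads if the addresses differ, and neither if they
agree. Then $\mathcal W$ is symmetric in its two inputs, and
$\mathcal W(\cdot\otimes\pr y\otimes\sigma)=\mathcal I_{y,\sigma}$.

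For every $\rho\in\cs(\hr^{\otimes l})$, the channel
$\mathcal W^{\otimes l}(\cdot\otimes\rho)$ lies in $\fri^{(l)}_m$. Indeed, the
addresses are measured, so $\rho$ may be replaced by a mixture of states that have
fixed addresses $y_1,\dots,y_l$ and a pure joint payload. The adversary emits this
payload as in Lemma \ref{lem:emit} and feeds it into $\mathcal W$. For every
memory state, step $t$ reduces to some $\mathcal I_{y_t,\sigma}$.

The rest is the usual symmetrization argument \cite{ericson}. Let
$\rho_a=\cP(\pr a)$ for an orthonormal basis $(|a\rangle)_{a\in[k]}$. Put
$\cn_b=\mathcal W^{\otimes l}(\cdot\otimes\rho_b)$ and
$f_{ab}=\langle a|\crr(\cn_b(\rho_a))|a\rangle$. Since
$\cn_b(\rho_a)=\cn_a(\rho_b)$, we have $f_{ab}+f_{ba}\le1$ for $a\ne b$. Convexity
of $F_e$ in the state gives
\[
\frac1k\sum_bF_e(\pi,\crr\circ\cn_b\circ\cP)\le\frac1{k^2}\sum_{a,b}f_{ab}
\le\frac12+\frac1{2k}\le\frac34 .\qedhere
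\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We have $\log(d+N)=r+\log(1+r^{-2})$ and $\log B=r-4\log r$. By Lemma
\ref{lem:exA} we can choose $r$ so large that
\[
\A(\fri)\ge1/\gamma,\qquad r<\log(d+N)\le\A(\fri)+\gamma,\qquad
\log B\ge(1-\gamma)r .
\]
Lemma \ref{lem:predict} implies
\[
\Ad(\fri,\bm)\le\max\Big\{\frac{\mu r}{\log B},\ \log(d+N)-\mu\Big\}.
\]
If $2\mu\le(1-\gamma)\A(\fri)\le(1-\gamma)r$, the first term is at most $r/2$ and
the second is at least $r/2$. The maximum is then at most $\A(\fri)-\mu+\gamma$.
If $2\mu\ge\A(\fri)+\gamma$, then $2\mu>r$. In that case Lemma \ref{lem:imitate}
applies for all large $l$, and $\Ad(\fri,\bm)=0$.
\end{proof}

\section{Conclusion}
The formula (\ref{eq:A}) does not depend on the adversary being blind or
memoryless. For finite-dimensional channels and the causal strategies of
Definition \ref{def:strategy}, it is the capacity with secret common randomness
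for memory of any size, and the capacity without it for sublinear memory. Below
the threshold $2\mu=\A(\fri)$, each qubit of the adversary's memory costs
deterministic codes asymptotically at most one transmitted qubit. The address AVQC
shows that this cost and this threshold are optimal in the worst case over $\fri$.

For $\mu>0$ we have not determined $\Ad(\fri,\bm)$ for each individual $\fri$. It
can exceed our lower bound, as the set consisting of a noiseless channel shows.
Our deterministic codes also rely on Haar random subspaces and on a joint test of
all keys, and we make no claim that they can be implemented efficiently.

\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for
arbitrarily varying channels'', \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}
44, 159--175 (1978)

\bibitem{abbn} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Quantum
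capacity under adversarial quantum noise: arbitrarily varying quantum channels'',
\emph{Commun. Math. Phys.} 317, 103--156 (2013), arXiv:1010.0418

\bibitem{bkn} H. Barnum, E. Knill, M.A. Nielsen, ``On quantum fidelities and
channel capacities'', \emph{IEEE Trans. Inf. Theory} 46, 1317--1329 (2000)

\bibitem{bdsw} C.H. Bennett, D.P. DiVincenzo, J.A. Smolin, W.K. Wootters,
``Mixed-state entanglement and quantum error correction'', \emph{Phys. Rev. A} 54,
3824 (1996)

\bibitem{bergamaschi} T. Bergamaschi, ``Pauli manipulation detection codes and
applications to quantum communication over adversarial channels'',
arXiv:2304.06269

\bibitem{bdnw} H. Boche, C. Deppe, J. N\"otzel, A. Winter, ``Fully quantum
arbitrarily varying channels: random coding capacity and capacity dichotomy'',
\emph{Proc. IEEE ISIT} (2018), arXiv:1801.04572

\bibitem{bn13} H. Boche, J. N\"otzel, ``Arbitrarily small amounts of correlation
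for arbitrarily varying quantum channels'', arXiv:1301.6063

\bibitem{bn14} H. Boche, J. N\"otzel, ``Positivity, discontinuity, finite
resources and nonzero error for arbitrarily varying quantum channels'',
arXiv:1401.5360

\bibitem{bk} N.G. Boddu, U. Kapshikar, ``Tamper detection against unitary
operators'', arXiv:2105.04487

\bibitem{bkr} A. Broadbent, U. Kapshikar, D. Rochette, ``Keyless secrecy against
bounded adversaries'', arXiv:2609.12251

\bibitem{crss} A.R. Calderbank, E.M. Rains, P.W. Shor, N.J.A. Sloane, ``Quantum
error correction and orthogonal geometry'', \emph{Phys. Rev. Lett.} 78, 405 (1997)

\bibitem{cyb} M.X. Cao, Y. Yao, M. Berta, ``Channel coding against quantum jammers
via minimax'', arXiv:2505.11362

\bibitem{choi} M.-D. Choi, ``Completely positive linear maps on complex
matrices'', \emph{Linear Algebra Appl.} 10, 285--290 (1975)

\bibitem{dpvr} A. De, C. Portmann, T. Vidick, R. Renner, ``Trevisan's extractor in
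the presence of quantum side information'', \emph{SIAM J. Comput.} 41, 915--940
(2012), arXiv:0912.5514

\bibitem{ericson} T. Ericson, ``Exponential error bounds for random codes in the
arbitrarily varying channel'', \emph{IEEE Trans. Inf. Theory} 31, 42--48 (1985)

\bibitem{gr} U. Girish, R. Raz, ``Eliminating intermediate measurements using
pseudorandom generators'', \emph{Proc. ITCS} (2022)

\bibitem{gs} V. Guruswami, A. Smith, ``Optimal rate code constructions for
computationally simple channels'', \emph{J. ACM} 63 (2016), arXiv:1004.4017

\bibitem{hn} M. Hayashi, H. Nagaoka, ``General formulas for capacity of
classical-quantum channels'', \emph{IEEE Trans. Inf. Theory} 49, 1753--1768 (2003)

\bibitem{hhh} M. Horodecki, P. Horodecki, R. Horodecki, ``General teleportation
channel, singlet fraction, and quasidistillation'', \emph{Phys. Rev. A} 60, 1888
(1999)

\bibitem{kmwy} S. Karumanchi, S. Mancini, A. Winter, D. Yang, ``Quantum channel
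capacities with passive environment assistance'', \emph{IEEE Trans. Inf. Theory}
62, 1733--1747 (2016)

\bibitem{kr} R. K\"onig, R. Renner, ``A de Finetti representation for finite
symmetric quantum states'', \emph{J. Math. Phys.} 46, 122108 (2005)

\bibitem{ls} D. Leung, G. Smith, ``Communicating over adversarial quantum channels
using quantum list codes'', \emph{IEEE Trans. Inf. Theory} 54, 883--887 (2008)

\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant
attributes abound: a new linear-threshold algorithm'', \emph{Machine Learning} 2,
285--318 (1988)

\bibitem{matousek} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer
2002

\bibitem{nz} N. Nisan, D. Zuckerman, ``Randomness is linear in space'', \emph{J.
Comput. Syst. Sci.} 52, 43--52 (1996)

\bibitem{on} T. Ogawa, H. Nagaoka, ``Making good codes for classical-quantum
channel coding via quantum hypothesis testing'', \emph{IEEE Trans. Inf. Theory}
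53, 2261--2266 (2007)

\bibitem{schoen} C. Sch\"on, E. Solano, F. Verstraete, J.I. Cirac, M.M. Wolf,
``Sequential generation of entangled multiqubit states'', \emph{Phys. Rev. Lett.}
95, 110503 (2005)

\bibitem{ss} R. Shaltiel, J. Silbak, ``Explicit uniquely decodable codes for space
bounded channels that achieve list-decoding capacity'', ECCC Report TR20-047
(2020)

\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, first
edition, Cambridge University Press 2018
\end{thebibliography}
\end{document}
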